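# A DIRECT PROOF OF THE FINITE ELEMENT ERROR ESTIMATES FOR DIRICHLET CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Gunzburger, Hou and Svobodny derived error estimates for finite element approximations of the optimality system of a Dirichlet control problem for the stationary Navier-Stokes equations. We give a short, self-contained proof. The setting is theirs: a convex polyhedral domain, a compact branch of nonsingular solutions, and sufficiently fine inf-sup stable elements satisfying an inverse assumption on the boundary. The system is treated as a single Galerkin equation. Its stability follows from one energy identity and weak compactness, and the discrete solution is found by minimizing the residual. The error is bounded by a constant times the best approximation error, uniformly along the branch. Optimal rates follow for regular solutions.*

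## 1. INTRODUCTION

Consider a viscous incompressible flow, with velocity $\mathbf u$ and pressure $p$, that is steered by a boundary velocity $\mathbf g$. The cost is either the drag functional

$$\mathcal K(\mathbf u,\mathbf g)=\frac\nu4\int_\Omega|\nabla\mathbf u+\nabla\mathbf u^T|^2-\int_\Omega\mathbf f\cdot\mathbf u+\frac\nu2\|\mathbf g\|_{1,\Gamma_c}^2, \tag{1.1}$$

normalized as in [9, (2.4)], or the tracking functional

$$\mathcal J(\mathbf u,\mathbf g)=\frac14\|\mathbf u-\mathbf u_0\|^4_{\mathbf L^4(\Omega)}+\frac\nu2\|\mathbf g\|_{1,\Gamma_c}^2. \tag{1.2}$$

The constraints are

$$-\nu\operatorname{div}(\nabla\mathbf u+\nabla\mathbf u^T)+\mathbf u\cdot\nabla\mathbf u+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf u=0\ \text{ in }\Omega,\qquad \mathbf u=\mathbf b+\mathbf g\ \text{ on }\Gamma. \tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d=2$ or $3$, is a bounded convex polyhedral domain with boundary $\Gamma$ and outer normal $\mathbf n$. The control has zero net flux and vanishes outside a nonempty, relatively open set $\Gamma_c\subset\Gamma$. The data are $\mathbf f\in\mathbf L^2(\Omega)$, $\mathbf b\in\mathbf H^1(\Gamma)$ and $\mathbf u_0\in\mathbf L^4(\Omega)$.

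Gunzburger, Hou and Svobodny [9] derived an optimality system for these problems. Their main approximation result, [9, Theorem 4.5], is the theorem proved here. It says that a nonsingular branch of solutions of that system is approximated, at the optimal rate, by a locally unique branch of finite element solutions. Since the branch is given, their earlier results on the existence of minimizers and multipliers play no part.

The proof in [9] constructs continuous and discrete solution operators for two Stokes problems and a constrained surface Laplacian. It compares them by the Stokes theory of [7] and by Brezzi's theory [3], and then applies the Brezzi-Rappaz-Raviart theorem [4]. Gunzburger and Hou [8] later put this method into an abstract framework. A proof of the Brezzi-Rappaz-Raviart theorem by metric regularity is given in [2].

We use none of these results, and we construct none of these solution operators. With suitable signs, testing the linear part of the *whole* system against its own argument cancels every multiplier term except one, and that one is compact. This identity controls the two velocities and the control. One inf-sup inequality then controls the pressures and stresses. The resulting stability gives existence, uniqueness and the error estimate together.

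The individual devices are known:

- Changing the sign of the constraints is common practice for saddle-point systems.
- Stability from an energy inequality and uniqueness goes back to Schatz [13]; see [1] for a treatment by weak sequences.
- Pousin and Rappaz [12] base nonlinear error estimates on discrete stability of the linearization, without inverting the principal part.
- Linear optimality systems are treated as one variational problem in [5].
- Lemma 3.1 is the type of inequality on which [7] rests. We prove it by Verfürth's trick [15], using a mesh-dependent boundary norm as in [11].
- Minimizing the residual comes from a classical proof of the inverse function theorem [14].

Our contribution is to combine these devices, through identity (2.9), into a direct proof.

Section 2 records two properties of the optimality system for (1.1). Section 3 proves the theorem, and Section 4 treats (1.2). The hypotheses are compared with those of [9] in Section 3.1. The form of the estimate in [9], whose right side omits the norms of the boundary unknowns, is proved when the assumed regularity is uniform along the branch; see the last remark of Section 3.3.

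### 1.1. Notation

We write $\|\cdot\|_s$, $\|\cdot\|_{s,\Gamma}$ and $\|\cdot\|_{s,\Gamma_c}$ for Sobolev norms, and use boldface for vector fields. Boundary norms of order greater than one are taken face by face. The symbols $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ denote $L^2$ products and the dualities extending them, and $(\cdot,\cdot)_{1,\Gamma_c}$ is the $\mathbf H^1(\Gamma_c)$ product. We take

$$\|\mathbf s\|_{-1/2,\Gamma}=\sup\{(\mathbf v,\mathbf s)_\Gamma:\ \|\mathbf v\|_1\le1\}.$$

The space $L_0^2(\Omega)$ consists of the functions of mean zero. The control space $\mathbf W$ is $\mathbf H^1(\Gamma)$ if $\Gamma_c=\Gamma$, and $\mathbf H_0^1(\Gamma_c)$ otherwise. Its elements are extended by zero, so that $\mathbf W\subset\mathbf H^1(\Gamma)$. Set

$$a(\mathbf u,\mathbf v)=\frac12\int_\Omega(\nabla\mathbf u+\nabla\mathbf u^T):(\nabla\mathbf v+\nabla\mathbf v^T),$$

$$b(\mathbf v,q)=-\int_\Omega q\operatorname{div}\mathbf v,\qquad c(\mathbf u,\mathbf v,\mathbf w)=\int_\Omega(\mathbf u\cdot\nabla\mathbf v)\cdot\mathbf w.$$

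We use the following classical facts.

- The imbeddings $\mathbf H^1(\Omega)\subset\mathbf L^4(\Omega)$ and $\mathbf H^1(\Gamma)\subset\mathbf H^{1/2}(\Gamma)$ are compact.
- Korn's inequality [10]: $\|\mathbf v\|_1^2\le C(a(\mathbf v,\mathbf v)+\|\mathbf v\|_0^2)$.
- The trace inequality [6, Theorem 1.5.1.10]: $\|\mathbf v\|_{0,\Gamma}^2\le C\|\mathbf v\|_0\|\mathbf v\|_1$.
- On a convex domain, the solution of $-\Delta z+z=\rho$, $\partial_n z=0$ satisfies $\|z\|_2\le C\|\rho\|_0$ [6, Theorem 3.2.1.3].

Throughout, $\lambda=1/\nu$ ranges over a compact interval $\Lambda\subset(0,\infty)$. Constants may depend on the branch of solutions, but never on $h$ or $\lambda$.

## 2. THE OPTIMALITY SYSTEM

### 2.1. The system as a single equation

The unknown $\psi=(\mathbf u,p,\mathbf t,\mathbf g,\beta,\boldsymbol\mu,\phi,\boldsymbol\theta)$ belongs to the Hilbert space

$$X=\mathbf H^1(\Omega)\times L_0^2(\Omega)\times\mathbf H^{-1/2}(\Gamma)\times\mathbf W\times\mathbb R\times\mathbf H^1(\Omega)\times L_0^2(\Omega)\times\mathbf H^{-1/2}(\Gamma),$$

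whose norm is written $\|\cdot\|$. Here $\mathbf t$ is the boundary stress, $\beta$ is the multiplier of the flux constraint, and $(\boldsymbol\mu,\phi,\boldsymbol\theta)$ are the adjoint variables. The optimality system of [9] requires that, for all $\chi=(\mathbf v,q,\mathbf s,\mathbf k,\alpha,\mathbf w,r,\mathbf y)\in X$,

$$\nu a(\mathbf u,\mathbf v)+b(\mathbf v,p)-(\mathbf v,\mathbf t)_\Gamma+c(\mathbf u,\mathbf u,\mathbf v)-(\mathbf f,\mathbf v)=0, \tag{2.1}$$

$$-b(\mathbf u,q)+(\mathbf u-\mathbf g-\mathbf b,\mathbf s)_\Gamma=0, \tag{2.2}$$

$$\nu(\mathbf g,\mathbf k)_{1,\Gamma_c}+\beta(\mathbf k,\mathbf n)_\Gamma+(\mathbf k,\mathbf t-\boldsymbol\theta)_\Gamma=0, \tag{2.3}$$

$$-\alpha(\mathbf g,\mathbf n)_\Gamma=0, \tag{2.4}$$

$$\nu a(\boldsymbol\mu,\mathbf w)+b(\mathbf w,\phi)-(\mathbf w,\boldsymbol\theta)_\Gamma+c(\mathbf w,\mathbf u,\boldsymbol\mu)+c(\mathbf u,\mathbf w,\boldsymbol\mu)+c(\mathbf u,\mathbf u,\mathbf w)=0, \tag{2.5}$$

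$$-b(\boldsymbol\mu,r)+(\boldsymbol\mu,\mathbf y)_\Gamma=0. \tag{2.6}$$

Let $\langle F(\lambda,\psi),\chi\rangle$ be the sum of the six left sides. The system then reads $F(\lambda,\psi)=0$ in $X^*$. Write

$$F(\lambda,\psi)=L_\lambda\psi+N(\psi), \tag{2.7}$$

where $N$ collects the terms containing $c$, $\mathbf f$ or $\mathbf b$, and $L_\lambda:X\to X^*$ is bounded and linear. The map $N$ is a continuous polynomial, so its derivative $N'$ is Lipschitz on bounded sets. Primes denote derivatives in $\psi$.

A *nonsingular branch* is a continuous map $\psi:\Lambda\to X$ such that, for each $\lambda$, we have $F(\lambda,\psi(\lambda))=0$ and

$$A_\lambda:=F'(\lambda,\psi(\lambda))\quad\text{is injective}. \tag{2.8}$$

In [9] the linearized system is required to be uniquely solvable, which implies (2.8).

### 2.2. An energy identity and a compactness property

**LEMMA 2.1:** *For every $\psi\in X$,*

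$$\langle L_\lambda\psi,\psi\rangle=\nu\left(a(\mathbf u,\mathbf u)+a(\boldsymbol\mu,\boldsymbol\mu)+\|\mathbf g\|_{1,\Gamma_c}^2\right)-(\mathbf g,\boldsymbol\theta)_\Gamma. \tag{2.9}$$

*Moreover, if $e_n\rightharpoonup0$ in $X$, then $N'(\psi)e_n\to0$ in $X^*$.*

*Proof:* Put $\chi=\psi$ in the linear terms of (2.1)-(2.6). Each of

$$b(\mathbf u,p),\quad(\mathbf u,\mathbf t)_\Gamma,\quad(\mathbf g,\mathbf t)_\Gamma,\quad\beta(\mathbf g,\mathbf n)_\Gamma,\quad b(\boldsymbol\mu,\phi),\quad(\boldsymbol\mu,\boldsymbol\theta)_\Gamma$$

occurs twice, with opposite signs. What remains is (2.9).

Next, $c$ is jointly weakly sequentially continuous on $\mathbf H^1(\Omega)^3$. Indeed, its first and third arguments converge strongly in $\mathbf L^4$, while the gradient of the second converges weakly in $\mathbf L^2$. Now $\langle N'(\psi)e_n,\chi_n\rangle$ is a sum of values of $c$, each with one argument from $\psi$, one from $e_n$ and one from $\chi_n$. It therefore tends to zero whenever $\chi_n$ converges weakly. Every bounded sequence $\chi_n$ has a weakly convergent subsequence, so $\|N'(\psi)e_n\|_{X^*}\to0$. ∎

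## 3. FINITE ELEMENT APPROXIMATIONS

### 3.1. Finite element discretizations

Let $\mathbf V^h\subset\mathbf H^1(\Omega)$ and $S_0^h\subset L_0^2(\Omega)$ be finite element spaces, and put

$$\mathbf V_0^h=\mathbf V^h\cap\mathbf H_0^1(\Omega),\qquad\mathbf P^h=\mathbf V^h|_\Gamma,\qquad\mathbf Q_0^h=\mathbf V^h|_{\Gamma_c}\cap\mathbf W,$$

$$X^h=\mathbf V^h\times S_0^h\times\mathbf P^h\times\mathbf Q_0^h\times\mathbb R\times\mathbf V^h\times S_0^h\times\mathbf P^h\subset X.$$

For $\ell\in X^*$, let $\|\ell\|_h$ be the norm of the restriction of $\ell$ to $X^h$. The discrete system [9, (4.7)-(4.14)] is the Galerkin equation

$$\psi^h\in X^h,\qquad\langle F(\lambda,\psi^h),\chi\rangle=0\quad\forall\chi\in X^h. \tag{3.1}$$

Let $X_m$ be the subspace of $X$ on which

$$\|\psi\|_{(m)}=\|\mathbf u\|_{m+1}+\|p\|_m+\|\boldsymbol\mu\|_{m+1}+\|\phi\|_m+\|\mathbf t\|_{m-\frac12,\Gamma}+\|\boldsymbol\theta\|_{m-\frac12,\Gamma}+\|\mathbf g\|_{m+1,\Gamma_c}+|\beta|$$

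is finite. We assume the *approximation property*, for some integer $k\ge1$,

$$\operatorname{dist}(\chi,X^h)\le Ch^m\|\chi\|_{(m)}\qquad\forall\chi\in X_m,\quad1\le m\le k, \tag{3.2}$$

the usual *inf-sup condition*

$$\|q\|_0\le C\sup_{0\ne\mathbf v\in\mathbf V_0^h}\frac{b(\mathbf v,q)}{\|\mathbf v\|_1}\qquad\forall q\in S_0^h, \tag{3.3}$$

and the *inverse assumption* in the following form:

$$\text{each }\mathbf s\in\mathbf P^h\text{ is the trace of some }\mathbf v\in\mathbf V^h\text{ with }\|\mathbf v\|_1\le Ch^{-1/2}\|\mathbf s\|_{0,\Gamma}. \tag{3.4}$$

Since $X_1$ is dense in $X$, (3.2) gives $\operatorname{dist}(\chi,X^h)\to0$ for every $\chi\in X$. The convergence is uniform on compact sets, because these distance functions are 1-Lipschitz.

*Remark:* Condition (3.2) collects the four approximation properties of [9] at the orders at which they are applied there. The inverse assumption of [9] gives $\|\mathbf s\|_{1/2,\Gamma}\le Ch^{-1/2}\|\mathbf s\|_{0,\Gamma}$ on $\mathbf P^h$. For Lagrange elements on shape-regular meshes, with or without bubbles, this implies (3.4), as follows.

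Expand $\mathbf s$ in the nodal basis functions with nonzero trace, with coefficients $s_j$ and local mesh sizes $h_j$. Let $\mathbf v$ be the same combination in $\Omega$. By scaling,

$$\|\mathbf v\|_1^2\le C\sum h_j^{d-2}s_j^2,\qquad\sum h_j^{d-1}s_j^2\le C\|\mathbf s\|_{0,\Gamma}^2.$$

The inverse inequality for a single basis function gives $h_j^{d-2}\le Ch^{-1}h_j^{d-1}$, and (3.4) follows.

*Remark:* The inf-sup condition is printed in [9] with $\mathbf V^h$ in place of $\mathbf V_0^h$. Neither (3.3) nor (3.4) excludes any family of spaces to which the proof in [9] applies. That proof uses the convergence of the discrete Stokes solutions for all data in $\mathbf H^1(\Omega)^*\times\mathbf H^{1/2}(\Gamma)$. By the uniform boundedness principle, the discrete solution operators are then uniformly bounded for small $h$.

Taking zero force and boundary datum $\mathbf s\in\mathbf P^h$, and using the inverse inequality, gives (3.4). Taking zero boundary datum, and as force a norm-preserving extension of $b(\cdot,q)|_{\mathbf V_0^h}$, produces the discrete pressure $q$ and gives (3.3).

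### 3.2. Stability

**LEMMA 3.1:** *Assume (3.2)-(3.4). For all $q\in S_0^h$ and $\mathbf s\in\mathbf P^h$,*

$$\|q\|_0+\|\mathbf s\|_{-1/2,\Gamma}\le C\sigma,\qquad\text{where }\ \sigma=\sup_{0\ne\mathbf v\in\mathbf V^h}\frac{b(\mathbf v,q)-(\mathbf v,\mathbf s)_\Gamma}{\|\mathbf v\|_1}.$$

*Proof:* By (3.3), $\|q\|_0\le C\sigma$. Hence $|(\mathbf v,\mathbf s)_\Gamma|\le C\sigma\|\mathbf v\|_1$ for all $\mathbf v\in\mathbf V^h$. Choosing $\mathbf v$ as in (3.4) gives $h^{1/2}\|\mathbf s\|_{0,\Gamma}\le C\sigma$.

Now let $\mathbf v\in\mathbf H^1(\Omega)$ with $\|\mathbf v\|_1\le1$. Let $\mathbf v^h$ be its $\mathbf H^1$-orthogonal projection onto $\mathbf V^h$, and put $\boldsymbol\rho=\mathbf v-\mathbf v^h$. Both $\mathbf v^h$ and $\boldsymbol\rho$ have $\mathbf H^1$ norm at most one. If $-\Delta\mathbf z+\mathbf z=\boldsymbol\rho$ and $\partial_n\mathbf z=\mathbf 0$, then orthogonality and (3.2) give

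$$\|\boldsymbol\rho\|_0^2\le\inf_{\mathbf z^h\in\mathbf V^h}\|\mathbf z-\mathbf z^h\|_1\le Ch\|\boldsymbol\rho\|_0.$$

The trace inequality then gives $\|\boldsymbol\rho\|_{0,\Gamma}\le Ch^{1/2}$. Therefore

$$(\mathbf v,\mathbf s)_\Gamma=(\mathbf v^h,\mathbf s)_\Gamma+(\boldsymbol\rho,\mathbf s)_\Gamma\le C\sigma+Ch^{1/2}\|\mathbf s\|_{0,\Gamma}\le C\sigma.\qquad∎$$

**PROPOSITION 3.2:** *Assume (3.2)-(3.4), and let $\psi(\cdot)$ be a nonsingular branch. There are $\gamma,h_0>0$ such that*

$$\|A_\lambda e\|_h\ge2\gamma\|e\|\qquad\forall e\in X^h,\quad\lambda\in\Lambda,\quad h\le h_0. \tag{3.5}$$

*Proof:* Otherwise there are $h_n\to0$, $\lambda_n\in\Lambda$ and $e_n\in X^{h_n}$ with $\|e_n\|=1$ and $\|A_{\lambda_n}e_n\|_{h_n}\to0$. Passing to a subsequence, let $\lambda_n\to\lambda$ and $e_n\rightharpoonup e$. Since $A_\lambda$ is norm continuous in $\lambda$, we have $\|A_\lambda e_n\|_{h_n}\to0$.

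Every $\chi\in X$ is a strong limit of elements $\chi_n\in X^{h_n}$, so

$$\langle A_\lambda e,\chi\rangle=\lim\langle A_\lambda e_n,\chi_n\rangle=0.$$

Thus $e=0$ by (2.8). The second part of Lemma 2.1 now gives

$$\|L_\lambda e_n\|_{h_n}\to0. \tag{3.6}$$

Write $e_n=(\mathbf u_n,p_n,\mathbf t_n,\mathbf g_n,\beta_n,\boldsymbol\mu_n,\phi_n,\boldsymbol\theta_n)$. By compactness, $\beta_n\to0$, $\mathbf u_n,\boldsymbol\mu_n\to\mathbf 0$ in $\mathbf L^2(\Omega)$, and $\mathbf g_n\to\mathbf 0$ in $\mathbf H^{1/2}(\Gamma)$. Testing (3.6) with $e_n$ and using (2.9), we obtain

$$\nu\left(a(\mathbf u_n,\mathbf u_n)+a(\boldsymbol\mu_n,\boldsymbol\mu_n)+\|\mathbf g_n\|^2_{1,\Gamma_c}\right)=(\mathbf g_n,\boldsymbol\theta_n)_\Gamma+o(1)\to0.$$

Hence $\mathbf g_n\to\mathbf 0$ in $\mathbf W$ and, by Korn's inequality, $\mathbf u_n,\boldsymbol\mu_n\to\mathbf 0$ in $\mathbf H^1(\Omega)$.

Finally, test (3.6) with elements whose only nonzero component is $\mathbf v$. Lemma 3.1 gives

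$$\|p_n\|_0+\|\mathbf t_n\|_{-1/2,\Gamma}\le C\left(\|L_\lambda e_n\|_{h_n}+\|\mathbf u_n\|_1\right)\to0.$$

Testing with $\mathbf w$ alone does the same for $\phi_n$ and $\boldsymbol\theta_n$. Thus $\|e_n\|\to0$, a contradiction. ∎

### 3.3. Error estimates

**THEOREM 3.3:** *Assume (3.2)-(3.4), and let $\psi:\Lambda\to X$ be a nonsingular branch of solutions of (2.1)-(2.6). There are $\delta,h_0,C>0$ such that the following hold for $h\le h_0$ and $\lambda\in\Lambda$.*

*(i) Problem (3.1) has exactly one solution $\psi^h(\lambda)$ with $\|\psi^h(\lambda)-\psi(\lambda)\|\le\delta$. This solution is nonsingular and is a $C^\infty$ function of $\lambda$.*

*(ii) We have*

$$\|\psi(\lambda)-\psi^h(\lambda)\|\le C\operatorname{dist}(\psi(\lambda),X^h). \tag{3.7}$$

*In particular, $\psi^h\to\psi$ in $X$ uniformly on $\Lambda$.*

*(iii) If $1\le m\le k$ and $\psi(\lambda)\in X_m$, then*

$$\|\psi(\lambda)-\psi^h(\lambda)\|\le Ch^m\|\psi(\lambda)\|_{(m)}. \tag{3.8}$$

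*If this regularity is uniform, that is, if $\psi(\Lambda)$ is bounded in $X_m$, then also*

$$\|\psi(\lambda)-\psi^h(\lambda)\|\le Ch^m\left(\|\mathbf u(\lambda)\|_{m+1}+\|p(\lambda)\|_m+\|\boldsymbol\mu(\lambda)\|_{m+1}+\|\phi(\lambda)\|_m\right). \tag{3.9}$$

*Proof:* Take $\gamma$ and $h_0$ from Proposition 3.2. Choose $\delta$ and $M$, independent of $\lambda$, such that

$$\|F'(\lambda,x)-A_\lambda\|\le\gamma\quad\text{and}\quad\|F'(\lambda,x)\|\le M\qquad\text{whenever }\|x-\psi(\lambda)\|\le\delta.$$

Since $\psi(\Lambda)$ is compact, we may decrease $h_0$ so that $\varepsilon=\operatorname{dist}(\psi(\lambda),X^h)$ satisfies $(1+2M/\gamma)\varepsilon<\delta$ for all $h\le h_0$ and $\lambda\in\Lambda$.

Fix $h$ and $\lambda$, omit $\lambda$ from the notation, and let $B=\{x\in X^h:\|x-\psi\|\le\delta\}$. By (3.5) and the mean value inequality applied to $F-A$,

$$\|F'(x)e\|_h\ge\gamma\|e\|,\qquad\|F(x)-F(x')\|_h\ge\gamma\|x-x'\|\qquad\forall x,x'\in B,\ e\in X^h. \tag{3.10}$$

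The second inequality gives uniqueness in $B$. The first shows that $F'(x):X^h\to(X^h)^*$ is injective, and hence invertible.

Let $y\in B$ be the best approximation to $\psi$ in $X^h$. Since $F(\psi)=0$, we have $\|F(y)\|_h\le M\varepsilon$. Let $\psi^h$ minimize $\|F(\cdot)\|_h$ on the compact set $B$. By (3.10),

$$\gamma\|\psi^h-y\|\le\|F(\psi^h)\|_h+\|F(y)\|_h\le2M\varepsilon,$$

so that

$$\|\psi^h-\psi\|\le(1+2M/\gamma)\varepsilon<\delta. \tag{3.11}$$

The minimum of $\|F(\cdot)\|_h^2$ is therefore attained in the interior of $B$. Differentiating there, we find that $F(\psi^h)$ is orthogonal, in the Euclidean space $(X^h)^*$, to the range of $F'(\psi^h)$. That range is the whole space, so $\psi^h$ solves (3.1).

The finite-dimensional implicit function theorem continues this solution smoothly in $\lambda$. By the strict inequality in (3.11) and uniqueness, the continuation agrees locally with $\psi^h(\lambda)$. This proves (i) and (ii), and (3.8) follows from (3.2).

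For (3.9), consider the continuous function $\|\mathbf u\|_1+\|p\|_0+\|\boldsymbol\mu\|_1+\|\phi\|_0$ of $\lambda$. If it has no zero, the parenthesis in (3.9) has a positive lower bound on $\Lambda$. Since $\|\psi(\lambda)\|_{(m)}$ is bounded, (3.8) then implies (3.9).

Suppose instead that it vanishes at some $\lambda_0$. At that point, (2.1) gives $\mathbf f=\mathbf 0$ and $\mathbf t=\mathbf 0$, and (2.5) gives $\boldsymbol\theta=\mathbf 0$. Then (2.3)-(2.4) give $\mathbf g=\mathbf 0$ and $\beta=0$, and (2.2) gives $\mathbf b=\mathbf 0$. Thus $\psi(\lambda_0)=0$, and $0$ solves (3.1) for every $\lambda$ and $h$. By (i) and (ii), $\|\psi(\lambda)\|\le\delta$ now forces $\psi(\lambda)=0$. As $\Lambda$ is connected, $\psi\equiv\psi^h\equiv0$, and (3.9) is trivial. ∎

*Remark:* The conclusions of [9, Theorem 4.5] are the existence and local uniqueness in (i), the convergence in (ii), and (3.9). For (3.9) we have read its regularity hypothesis as uniform in $\lambda$. Without that reading, (3.8) still holds uniformly, and (3.9) holds at each $\lambda$, by taking $\Lambda$ to be a point.

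In [9], the norms of $\mathbf t$, $\boldsymbol\theta$ and $\mathbf g$ are removed from the right side by trace and surface regularity inequalities for the exact solution, asserted in (4.59) there. We neither prove nor use those inequalities. Wherever they hold, they turn (3.8) into (3.9) with no boundedness assumption, since $\beta$ contributes nothing to $\operatorname{dist}(\psi,X^h)$.

## 4. THE TRACKING FUNCTIONAL

The optimality system for (1.2), given in [9, Section 5], is obtained from (2.1)-(2.6) by two changes. In (2.3), $\mathbf t-\boldsymbol\theta$ becomes $-\boldsymbol\theta$. In (2.5), $c(\mathbf u,\mathbf u,\mathbf w)$ becomes $-([\mathbf u-\mathbf u_0]^3,\mathbf w)$, where the cube is taken componentwise. We include this last term in $N$.

**THEOREM 4.1:** *Under (3.2)-(3.4), the conclusions of Theorem 3.3 hold for every nonsingular branch of this system.*

*Proof:* The last term of (2.9) becomes $-(\mathbf g,\mathbf t+\boldsymbol\theta)_\Gamma$. In Proposition 3.2 it still tends to zero, because $\mathbf g_n\to\mathbf 0$ in $\mathbf H^{1/2}(\Gamma)$.

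The map $N$ is still a continuous polynomial. The new term in $\langle N'(\psi)e_n,\chi\rangle$ is bounded by

$$C\|\mathbf u-\mathbf u_0\|_{\mathbf L^4}^2\|\mathbf u_n\|_{\mathbf L^4}\|\mathbf w\|_{\mathbf L^4},$$

so the second part of Lemma 2.1 remains true. In the degenerate case at the end of the proof of Theorem 3.3, the adjoint equation gives $\mathbf u_0=\mathbf 0$ as well as $\boldsymbol\theta=\mathbf 0$. The rest of the argument is unchanged. ∎
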